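# Identifiability of unit reliability from the failure times of redundant systems with "warm" stand-by units

Claude

*Autonomous unpublished manuscript*

The failure time distribution of a system with identical "hot" or "cold" stand-by units determines the distribution of a unit. It is shown that this is false for "warm" stand-by units under the accelerated failure time (AFT) model, for every intermediate stress and every number of stand-by units, even if both are known. The dimension of the family of indistinguishable unit distributions is expressed by the number of zeros of an explicit Mellin transform, and its exact asymptotics for large systems is found. Conditions for uniqueness and examples are given.

**Keywords:** AFT model; Fredholm index; Identifiability; Mellin transform; Redundant system; Reliability; Stand-by

**AMS Subject Classification**: 60K10; 62N05; 62E10; 62G05; 45D05

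## 1. Introduction

For a redundant system operating in the field, often only the failure time of the whole system is recorded. Is such information sufficient to find the reliability of its units?

We study this question in the model of Bagdonavičius, Masiulaitytė and Nikulin [1]. The system $S(1,m-1)$, $m\ge2$, has one main unit and $m-1$ stand-by units. The failure times $X_1,\dots,X_m$ which the units would have in "hot" conditions are independent, with c.d.f. $F$ and density $f$. A waiting unit ages at rate $r$, and switching does not damage it. Put $\rho=1-r$. The failure time of the system is $S_m$, where

$$S_0=0,\qquad S_j=S_{j-1}\vee(\rho S_{j-1}+X_j).\tag{1}$$

The c.d.f. $K_j$ of $S_j$ satisfies $K_j(t)=\int_0^tF(t-\rho y)\,dK_{j-1}(y)$, which is formula (8) of [1]. So the densities are $k_1=f$, $k_j=B(k_{j-1},f)$, where

$$B(u,v)(t)=u(t)\int_0^{rt}v(x)\,dx+\int_0^tv(t-\rho y)u(y)\,dy.\tag{2}$$

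We write $k_m[f]$ to show the dependence on $f$. The recursion makes sense for any integrable function $g$, and $\int k_m[g]=(\int g)^m$.

If $r=1$ then $K_m=F^m$. If $r=0$ then the same relation holds between the Laplace transforms. In both cases $K_m$ determines $F$. From now on $r\in(0,1)$ is known.

In [1] the function $K_m$ is estimated from tests of separate units. Limit laws for the recursion (1) are studied in [2], [3], and the optimal order of non-identical stand-by units in [4]. For coherent systems $F$ is recovered from system data by inverting the reliability polynomial, see [5]. Reconstruction of a distribution from the distribution of a statistic was considered by Linnik [6]. The closest work known to us is that of Belomestny [7], who gave necessary and sufficient conditions for linear forms and for weighted maxima. The statistic (1) is of neither type, and we know of no earlier answer to the question for it.

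Denote by $\mathcal F_a$, $a>0$, the class of probability densities which are continuous and positive on $(0,\infty)$ and for which $f(t)/t^{a-1}$ has a finite positive limit at zero. It contains the Weibull, gamma and loglogistic densities with shape parameter $a$. Set $\mathcal F=\bigcup_a\mathcal F_a$.

In Section 2 an integer $N=N(m,r,a)$ is defined. It will be shown that in a test of any finite duration, every $f\in\mathcal F_a$ belongs to an $N$-parameter family of indistinguishable densities (Theorem 3.1). Moreover,

$$N\sim C(a,r)\,m^{1+1/r}\quad(m\to\infty),\qquad N\to\infty\quad(a\to\infty)$$

(Theorems 2.1 and 2.2). Complete samples do not remove the difficulty. For every $m$ and $r$, families of arbitrarily large dimension with the same $K_m$ on $(0,\infty)$ exist near any absolutely continuous distribution (Theorems 3.2 and 3.3). So no estimator of $F$ based on system failure times alone is consistent on $\mathcal F$.

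The linear part of the argument follows Krein's theory of convolution equations on a half-line [8], whose Mellin form is used for cordial Volterra equations [9]. In Theorem 2.2 we use the idea of Yang and Lee [10] that a non-analytic limit of normalized logarithms forces zeros.

## 2. Early failures of the redundant system

Regard $S_j$ as a function of $x\in(0,\infty)^j$. It is homogeneous of degree one, and $\max x_i\le S_j\le\sum x_i$. Let $\mu(dx)=ax^{a-1}dx$. By homogeneity there are a constant $c_j>0$ and a random vector $\Theta^{(j)}$ with values in $\{S_j=1\}\subset(0,1]^j$ such that

$$\int\psi\,d\mu^{j}=c_j\int_0^\infty\mathbf E\,\psi(t\Theta^{(j)})\,t^{ja-1}dt\tag{3}$$

for all measurable $\psi\ge0$. The vector $\Theta=\Theta^{(m)}$ describes the ratios $X_i/S_m$ in a system which fails very early. Set

$$\Phi_j(w)=\sum_{i=1}^j\mathbf E\,(\Theta^{(j)}_i)^w.$$

Then $\Phi_m(w)=\int\theta^w\nu(d\theta)$, where $\nu$ is the sum of the distributions of $\Theta_1,\dots,\Theta_m$.

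Let us compute this function. For $j\ge2$ and $\operatorname{Re}w>-a$ put $n=(j-1)a$ and

$$\begin{aligned}U_j(w)&=1+ar^{-a}\int_0^1(1-\rho y)^{a-1}y^{n-1+w}dy,\\ V_j(w)&=\frac{ar^w}{a+w}+ar^{-a}\int_0^1(1-\rho y)^{a-1+w}y^{n-1}dy.\end{aligned}\tag{4}$$

By (3), the images of the measures $\mu^j$ and $(\sum_ix_i^w)\mu^j$ under $S_j$ have densities $c_jt^{ja-1}$ and $c_j\Phi_j(w)t^{ja-1+w}$. Formula (2) at $t=1$ therefore gives

$$c_j=c_{j-1}r^aU_j(0),\qquad c_j\Phi_j=c_{j-1}r^a(U_j\Phi_{j-1}+V_j),\qquad\Phi_1=1.$$

With $P_1=1$ and $P_j=U_2(0)\cdots U_j(0)$ we obtain

$$P_m\Phi_m=\prod_{j=2}^mU_j+\sum_{j=2}^mP_{j-1}V_j\prod_{i=j+1}^mU_i.\tag{5}$$

The functions $U_j-1$ and $V_j$ are Mellin transforms of absolutely continuous measures. So $\nu$ has an atom of size $1/P_m$ at the point 1 and is otherwise absolutely continuous. In particular, $\Phi_m\ge1/P_m$ on the real axis. By the Riemann–Lebesgue lemma, $\Phi_m(w)\to1/P_m$ as $|w|\to\infty$ in the half-plane $\operatorname{Re}w\ge-a/2$, so it has finitely many zeros there.

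Denote by $N=N(m,r,a)$ **the number of zeros of $\Phi_m$ with $\operatorname{Re}w>0$**. Zeros are always counted with multiplicity. Put $\beta=\ln(1/r)$.

**Theorem 2.1:** *For all $a>0$ and $r\in(0,1)$ the limit $P=\lim_jj^{-1/r}P_j$ exists in $(0,\infty)$, and*

$$N(m,r,a)\sim\frac{ar^2\beta P}{\pi(1-r^2)}\;m^{1+1/r},\qquad m\to\infty.$$

*If $a=1$ then $P=1/\Gamma(1+1/r)$.*

**Proof:** Let $\operatorname{Re}w\ge-a/2$. All constants depend only on $a$ and $r$. The function $(1-\rho y)^{a-1}$ is smooth on $[0,1]$ and $|n+w|\ge|w|$, so one integration by parts gives

$$U_j(0)=1+\frac1{r(j-1)}+O(j^{-2}),\qquad U_j(w)=1+O(|w|^{-1}).$$

For $a=1$ the first remainder is zero. The assertions about $P$ follow.

If $n\ge2$, then

$$V_j(w)=-\frac{ar}{\rho}\,\frac{r^w}{a+w}+\frac{ar^{-a}(n-1)}{\rho(a+w)}\int_0^1(1-\rho y)^{a+w}y^{n-2}dy=-\frac{ar}{\rho}\,\frac{r^w}{w}+O\Big(\frac j{|w|^2}\Big).$$

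Here we integrated by parts twice, using that $y^{n-2}$ is monotone and bounded by 1. For the finitely many $j$ with $n<2$ we only use that $V_j(w)\to0$ as $|w|\to\infty$. Set

$$L=\frac{ar}\rho\sum_{j=1}^{m-1}P_j\sim\frac{ar^2P}{1-r^2}\,m^{1+1/r},\qquad R=\sqrt{mL}\,\ln m.$$

Then $m=o(R)$, $mL=o(R^2)$ and $R\ln m=o(L)$. For $|w|\ge R$ every product of the $U_i$ in (5) equals $1+O(m/|w|)$. Hence

$$P_m\Phi_m(w)=1-Lr^w/w+o(1),\qquad m\to\infty,\tag{6}$$

uniformly in $|w|\ge R$, $\operatorname{Re}w\ge-a/2$.

Consider first the zeros with $\operatorname{Re}w>0$ and $|w|\ge2R$. By (6) they satisfy $\operatorname{Re}w=O(\ln m)$, and by symmetry we may suppose that $\operatorname{Im}w>0$. In the half-plane $\operatorname{Im}w\ge R$ write $Lr^w/w=e^{-\zeta(w)}$, where

$$\zeta(w)=\beta w+\ln(w/L),\qquad\zeta'(w)=\beta+o(1).$$

For each integer $k$ with $2\pi k/\beta\ge3R/2$, the map $w\mapsto(2\pi ik-\ln(w/L))/\beta$ is a contraction of this half-plane. Its fixed point $w_k$ solves $\zeta(w_k)=2\pi ik$, and

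$$\operatorname{Im}w_k=\frac{2\pi k}\beta+O(1),\qquad\beta\operatorname{Re}w_k=\ln\frac{\beta L}{2\pi k}+o(1).$$

By (6), each zero under consideration is within $o(1)$ of some $w_k$. By Rouché's theorem, a disc of small fixed radius around any $w_k$ with $\operatorname{Re}w_k>-a/4$ contains exactly one zero, at distance $o(1)$ from $w_k$. Counting the conjugate zeros as well, we obtain $(1+o(1))\beta L/\pi$ zeros.

It remains to bound the number $N_0$ of zeros with $\operatorname{Re}w>0$ and $|w|<2R$. We have $U_j(-a/2)=1+O(1/j)$ and $V_j(-a/2)=O(1)$. So $|\Phi_m(z-a/2)|\le\Phi_m(-a/2)\le m^C$ for $\operatorname{Re}z\ge0$. Each of the $N_0$ zeros gives a point $z=w+a/2$ with $|z|\le3R$ and

$$\Big|\frac{R-z}{R+\bar z}\Big|^2=1-\frac{4R\operatorname{Re}z}{|R+\bar z|^2}\le1-\frac a{8R}.$$

Dividing by the corresponding Blaschke factors and using the maximum principle, we get

$$1/P_m\le\Phi_m(R-a/2)\le m^C\big(1-a/(8R)\big)^{N_0/2}.$$

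Thus $N_0=O(R\ln m)=o(L)$. $\square$

**Theorem 2.2:** *For all $m\ge2$ and $r\in(0,1)$, $N(m,r,a)\to\infty$ as $a\to\infty$.*

**Proof:** *The case $r<1/2$.* Here $\max_{[0,1]}y(1-\rho y)=1/(4\rho)>r$, so $U_2(0)$ grows exponentially in $a$. Also $1\le U_j(0)\le1+r^{-a}$ for $a\ge1$. Suppose that $N$ is bounded along a sequence $a\to\infty$. Passing to a subsequence, we may assume that

$$a^{-1}\ln P_m\to\eta\in(0,\infty).$$

Let $z>m/\rho$ be real. The function $(1-\rho y)y^z$ increases on $[0,1]$, so it does not exceed $r$. Using also $1-\rho y\le e^{-\rho y}$ and $\Gamma(n+1)\le n^n$ for $n\ge1$, we obtain

$$U_j(az)\le1+\frac1r,\qquad V_j(az)\le r^{az}+\frac{a\Gamma(n)}{r^{a}(\rho az)^{n}}\le r^{az}+\Big(\frac m{r\rho z}\Big)^a.$$

By (5) there is $z_0$ such that $1\le P_m\Phi_m(az)=O(1)$ for $z\ge z_0$. Therefore

$$a^{-1}\ln\Phi_m(az)\to-\eta,\qquad z\ge z_0.\tag{7}$$

Let $\Pi_a(z)=\prod(z-z_k)/(z+\bar z_k)$, the product being over the zeros of $\Phi_m(az)$ in $\operatorname{Re}z>0$. In this half-plane the functions

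$$u_a(z)=a^{-1}\ln\big|\Phi_m(az)/(m\Pi_a(z))\big|$$

are harmonic and non-positive. Since $\max_i\Theta_i\ge1/m$, we have $u_a(z)\ge-(z+1/a)\ln m$ for real $z>0$. By Harnack's theorem a subsequence converges to a harmonic function $u$, and $u(z)\ge-z\ln m$ for $z>0$.

Along a further subsequence the zeros $z_k$, whose number is bounded, converge on the Riemann sphere. Then $a^{-1}\ln|\Pi_a(z)|\to0$ for all but finitely many $z>0$. By (7), $u=-\eta$ on $[z_0,\infty)$, and by real analyticity on the whole of $(0,\infty)$. This contradicts the lower bound for small $z$.

*The case $r\ge1/2$, $m\ge3$.* The function $(1-\rho y)y^{j-1}$ is now strictly increasing on $[0,1]$, so the weight $(1-\rho y)^{a-1}y^{n-1}$ in (4) concentrates at $y=1$. Hence $U_j(w)/U_j(0)\to1$ and $V_j(w)/U_j(0)\to r^w$ locally uniformly in $\mathbb C$, and

$$\Phi_m(w)\to1+(m-1)r^w.$$

The limit has infinitely many zeros on the line $\operatorname{Re}w=\beta^{-1}\ln(m-1)>0$. Hurwitz's theorem gives the result.

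*The case $r\ge1/2$, $m=2$.* The same convergence holds, but the limiting zeros $(2k+1)\pi i/\beta$ lie on the imaginary axis. We show that each of them is approached from the right.

The zeros of $\Phi_2$ near these points solve $Q(w)=-1$, where $Q=V_2/U_2=\mathbf E\Theta_2^w/\mathbf E\Theta_1^w\to r^w$. The derivative of $\ln|Q|$ with respect to $\operatorname{Re}w$ tends to $-\beta<0$. So it is sufficient to prove that $|Q(i\tau)|>1$ for large $a$, uniformly for $\tau$ in compact subsets of $\mathbb R\setminus\{0\}$.

Integrate $x_1^w$ and $x_2^w$ with respect to $\mu^2$ over $\{S_2\le1\}=\{x_1\le1,\ x_2\le1-\rho x_1\}$. By (3), after the substitution $x_1=e^{-y}$,

$$Q(w)=\frac{ar^w}{a+w}\,\frac{\mathbf Ee^{wZ}}{\mathbf Ee^{-wY}},\qquad Z=Y-\varphi(Y),\qquad\varphi(y)=y-\ln\frac{1-\rho e^{-y}}r,$$

where $Y$ has density proportional to $e^{-a\varphi(y)}$ on $(0,\infty)$. Symmetrization and the inequalities $1-x^2/2\le\cos x\le1-x^2/2+x^4/24$ give

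$$\frac{a^2}{a^2+\tau^2}|\mathbf Ee^{i\tau Z}|^2\ge1-\tau^2\mathbf{Var}Z-\frac{\tau^2}{a^2},\qquad|\mathbf Ee^{-i\tau Y}|^2\le1-\tau^2\mathbf{Var}Y+\tau^4\mathbf EY^4.$$

So it is sufficient to have

$$\Delta:=2\,\mathbf{cov}(Y,\varphi(Y))-\mathbf{Var}\,\varphi(Y)-a^{-2}>\tau^2\mathbf EY^4.\tag{8}$$

The function $\varphi$ is convex, $\varphi(0)=0$ and $c=\varphi'(0)=1-\rho/r\in[0,1)$. By convexity and dominated convergence, the following limits hold together with all moments.

If $r>1/2$, then $(aY,a\varphi(Y))\xrightarrow{\mathcal D}(Y_0/c,Y_0)$, where $Y_0$ is standard exponential. Thus $a^2\Delta\to2/c-2>0$, whereas $\mathbf EY^4=O(a^{-4})$.

If $r=1/2$, then $\varphi(y)\sim y^2$ at zero and $(\sqrt aY,a\varphi(Y))\xrightarrow{\mathcal D}(Y_0,Y_0^2)$, where $Y_0>0$ has density proportional to $e^{-y^2}$. Thus $a^{3/2}\Delta\to2\,\mathbf{cov}(Y_0,Y_0^2)>0$, whereas $\mathbf EY^4=O(a^{-2})$.

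In both cases (8) holds for large $a$. $\square$

## 3. Identifiability

We consider two kinds of data:

a) failure times of systems tested up to a finite time $t_1$;

b) complete samples of failure times of systems.

The distribution of the data is given by $k_m[f]$ on $(0,t_1]$ in the first case, and on $(0,\infty)$ in the second.

Fix $f\in\mathcal F_a$, and choose $\sigma>0$ so that $\Phi_m$ has no zeros with $0<\operatorname{Re}w\le\sigma$. For $0<b\le\infty$ let $H_b$ be the Banach space of real continuous functions on $(0,b]\cap\mathbb R$ with finite norm

$$\|h\|=\sup_t|h(t)|/(t\wedge1)^\sigma.$$

We write a competing density as $f(1+h)$. Put $\ell(x)=f(x)/(ax^{a-1})$. This function is continuous and positive on $[0,\infty)$, and (3) implies

$$k_m[f](t)=c_mt^{ma-1}\,\mathbf E\prod_i\ell(t\Theta_i).\tag{9}$$

With $W_t=\prod_i\ell(t\Theta_i)/\mathbf E\prod_i\ell(t\Theta_i)$ we obtain

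$$M(h)(t):=\frac{k_m[f(1+h)](t)}{k_m[f](t)}-1=\mathbf E\Big[W_t\prod_i\big(1+h(t\Theta_i)\big)\Big]-1.$$

Since $\Theta_i\le1$ and $\mathbf EW_t=1$, $M$ is a continuous polynomial map of each $H_b$ into itself, and it commutes with restriction to a shorter interval. Its derivative at zero is the score operator

$$Ah(t)=\mathbf E\Big[W_t\sum_ih(t\Theta_i)\Big].$$

For bounded $t$ the weights $W_t$ lie between two positive constants, and $W_t\to1$ uniformly as $t\to0$.

We use two standard properties of Fredholm operators. First, the index and surjectivity are preserved by perturbations of small norm. Second, if an operator is Fredholm on a closed invariant subspace and on the quotient, then it is Fredholm and the two indices add; it is onto if both parts are onto. We also need the following classical fact (cf. [8]), whose proof is included for completeness.

**Lemma:** *Let $\chi=c\delta_0+\kappa(y)dy$, where $c\ne0$ and $\kappa\in L^1(0,\infty)$. Suppose that the Laplace transform $\hat\chi(w)$ has no zeros with $\operatorname{Re}w=0$ and has $d$ zeros with $\operatorname{Re}w>0$. Then the operator $u\mapsto\chi*u$*

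*(i) is onto, with kernel of dimension $d$, in the space of bounded continuous functions on $(-\infty,0]$;*

*(ii) is injective, with closed range of codimension $d$, in the space of bounded continuous functions on $\mathbb R$ vanishing on $(-\infty,0]$.*

**Proof:** We may work with complex functions. If $d=0$, then by the Paley–Wiener theorem [11, Ch. 2] $\chi$ has a convolution inverse of the same form.

If $\hat\chi(w_0)=0$ and $\operatorname{Re}w_0>0$, then $\hat\chi(w)/(w-w_0)$ is the transform of the integrable function $-\int_y^\infty e^{w_0(y-x)}\kappa(x)dx$. Hence $\hat\chi(w)(w+1)/(w-w_0)$ is a transform of the same form with one zero fewer. So it is sufficient to consider $\hat\chi(w)=(w-w_0)/(w+1)$.

In this case $\chi*u=\psi'-w_0\psi$, where $\psi$ is the unique bounded solution of $\psi'+\psi=u$. In case (i), all solutions of $\psi'-w_0\psi=v$ are bounded when $v$ is, and they differ by multiples of $e^{w_0x}$. In case (ii), the solution vanishing on $(-\infty,0]$ is unique, and it is bounded if and only if $\int_0^\infty e^{-w_0x}v(x)dx=0$. $\square$

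**Theorem 3.1:** *Let $f\in\mathcal F_a$ and $t_1<\infty$.*

*(a) In a neighbourhood of zero, the functions $h\in H_{t_1}$ such that $k_m[f(1+h)]=k_m[f]$ on $(0,t_1]$ form a real-analytic manifold of dimension exactly $N(m,r,a)$. Each such $f(1+h)$ is the restriction of a density from $\mathcal F_a$.*

*(b) Let $g\in\mathcal F$ and $k_m[g]=k_m[f]$ on $(0,t_1]$. If $g=f$ near zero, or if $\Phi_m$ has no zeros with $\operatorname{Re}w\ge0$, then $g=f$ on $(0,t_1]$.*

**Proof:** (a) Put $A_0h(t)=\int h(t\theta)\nu(d\theta)$. For $b\le1$ the substitution $h(t)=t^\sigma u(\ln(t/b))$ is an isometry between $H_b$ and the space in part (i) of the Lemma. It turns $A_0$ into a convolution with transform $\Phi_m(\sigma+w)$, which does not depend on $b$. So $A_0$ is onto and has a kernel of dimension $N$. The norm of $A-A_0$ on $H_b$ tends to zero as $b\to0$. Hence $A$ has the same two properties on $H_b$ for small $b$.

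Fix such $b<t_1$ and consider the invariant subspace of functions $h\in H_{t_1}$ which vanish on $(0,b]$. On this subspace the norms $|h|_s=\sup t^{-s}|h(t)|$, $s>0$, are equivalent to $\|h\|$. Separating the atom of $\nu$, write

$$Ah(t)=p(t)h(t)+A_1h(t),\qquad p(t)=\mathbf E\Big[W_t\sum_i\mathbf 1_{\{\Theta_i=1\}}\Big].$$

The function $p$ is continuous and bounded away from zero, and

$$|A_1h|_s\le C\varepsilon_s|h|_s,\qquad\varepsilon_s=\int_{(0,1)}\theta^s\nu(d\theta)\to0\quad(s\to\infty),\tag{10}$$

where $C$ does not depend on $s$. So $A$ is invertible on the subspace. The quotient is $H_b$, and therefore $A$ is onto $H_{t_1}$ and has a kernel of dimension $N$.

The implicit function theorem applied to $M(h)=0$ gives the manifold. For small $h$ the function $f(1+h)$ is positive and its integral over $(0,t_1]$ is less than one, so it extends to a density from $\mathcal F_a$.

(b) Put $h=g/f-1$ and suppose first that $h=0$ near zero. Then

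$$0=M(h)(t)=\sum_i\mathbf E\Big[W_t\prod_{j<i}\big(1+h(t\Theta_j)\big)\,h(t\Theta_i)\Big].$$

The coefficients of $h(t\Theta_i)$ lie between two positive constants. Separating the atom as in (10), we get $|h|_s\le C\varepsilon_s|h|_s$. Thus $h=0$.

Suppose now that $\Phi_m$ has no zeros with $\operatorname{Re}w\ge0$. Letting $t\to0$ in (9), we see that $g\in\mathcal F_a$ and $h(0+)=0$. The first paragraph of the proof applies with $\sigma=0$. It shows that $A$ is invertible in the supremum norm on $(0,b]$, with an inverse bounded uniformly for small $b$. Since $M(h)=0$, we have $\|Ah\|\le2^m\|h\|^2$ when $\|h\|\le1$, and so $\|h\|\le C\|h\|^2$. But $\|h\|\to0$ as $b\to0$. Hence $h=0$ near zero, and the first case applies. $\square$

By part (b), the indistinguishable densities differ from $f$ in every neighbourhood of zero. So an additional test of separate units in "hot" conditions, of any positive duration, restores identifiability in $\mathcal F$.

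Let us pass to complete samples. Suppose that

$$e^{\gamma t}f(t)\ \text{ is regularly varying at infinity for some }\gamma\ge0.\tag{11}$$

This holds for exponential, gamma and loglogistic densities. Late failures are described by a second function,

$$D(\lambda)=\sum_{j=0}^{m-1}\mathbf Ee^{-\lambda S_j},\qquad\operatorname{Re}\lambda\ge-\gamma\rho.$$

It is finite because $S_j\le X_1+\dots+X_j$ and $\mathbf Ee^{\gamma\rho X_1}<\infty$, and it tends to 1 at infinity. By a $d$-parameter family we mean a smooth injective image of an open ball of $\mathbb R^d$.

**Theorem 3.2:** *Let $f\in\mathcal F_a$ satisfy (11). Suppose that $D$ has no zeros on the line $\operatorname{Re}\lambda=-\gamma\rho$ and has $N'$ zeros to the right of it. Then $A$ is a Fredholm operator on $H_\infty$ of index $N-N'$. Moreover:*

*(a) If $N'=0$, then the probability densities $g=f(1+h)$ with small $h\in H_\infty$ and $k_m[g]=k_m[f]$ on $(0,\infty)$ form a real-analytic manifold of dimension exactly $N$.*

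*(b) If $N>N'$, then for every $\varepsilon>0$ there is an $(N-N')$-parameter family of densities $g\in\mathcal F_a$ with $\sup|g/f-1|<\varepsilon$, all having the same $k_m[g]$ on $(0,\infty)$.*

**Proof:** If $0<y<t$ then $rt<t-\rho y<t$. By the uniform convergence theorem for regularly varying functions, $f(t-\rho y)/f(t)\le Ce^{\gamma\rho y}$ for large $t$. For fixed $y$ this ratio tends to $e^{\gamma\rho y}$. Hence

$$\mathbf 1_{\{y<t\}}\frac{f(t-\rho y)}{f(t)}\,k_j(y)\to e^{\gamma\rho y}k_j(y)\quad\text{in }L^1(dy),\qquad t\to\infty.\tag{12}$$

By (2) and induction, $k_j(t)/f(t)\to q_j=\sum_{i=0}^{j-1}\mathbf Ee^{\gamma\rho S_i}$.

Let $b\ge1$, and let $h\in H_\infty$ vanish on $(0,b]$. Extend it by zero to the negative axis. We have $Ah=\dot k_m/k_m$, where

$$\dot k_1=fh,\qquad\dot k_j=B(\dot k_{j-1},f)+B(k_{j-1},fh).$$

The function $\dot k_j$ vanishes on $(0,b]$, and $|\dot k_j|\le j\|h\|k_j$. For $t>b$,

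$$\begin{aligned}\frac{\dot k_j(t)}{f(t)}={}&F(rt)\frac{\dot k_{j-1}(t)}{f(t)}+\int_b^t\frac{f(t-\rho y)}{f(t)}\dot k_{j-1}(y)\,dy\\&+\frac{k_{j-1}(t)}{f(t)}\int_0^{rt}f(x)h(x)\,dx+\int_0^t\frac{f(t-\rho y)}{f(t)}h(t-\rho y)k_{j-1}(y)\,dy.\end{aligned}$$

For large $b$ the second term is bounded by $C\|h\|\int_b^\infty e^{\gamma\rho y}k_{j-1}(y)dy$, and the third by $C\|h\|(1-F(b))$. To the fourth we apply (12). Induction on $j$ gives

$$Ah(t)=\frac1{q_m}\sum_{j=0}^{m-1}\mathbf E\big[e^{\gamma\rho S_j}h(t-\rho S_j)\big]+o(1)\|h\|,\qquad b\to\infty,$$

uniformly in $t>b$ and in $h$. The main term is a convolution with transform $D(\rho(w-\gamma))/q_m$. By part (ii) of the Lemma, for large $b$ the operator $A$ has index $-N'$ on the subspace of functions vanishing on $(0,b]$, and it is invertible there if $N'=0$.

On the quotient $H_b$ it is onto and has index $N$, by the proof of Theorem 3.1. So on $H_\infty$ it has index $N-N'$, and it is onto if $N'=0$.

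Assertion (a) follows from the implicit function theorem. The condition $\int g=1$ holds automatically, since $(\int g)^m=\int k_m[g]=1$.

For (b), let $J$ be a bounded projection onto the range of $A$. Near zero the equation $JM(h)=0$ defines a manifold of dimension $\dim\ker A$. The map $M$ sends it smoothly into $\ker J$, whose dimension is smaller by $N-N'$. In an arbitrarily small neighbourhood of zero in the manifold, choose a point at which the rank of this map is maximal. Near that point the rank is constant, so the level set through it is a manifold of dimension at least $N-N'$.

The corresponding functions $g=f(1+h)$ have the same $k_m[g]$. Hence they have the same integral, which is close to one. It remains to divide them by this integral. $\square$

**Theorem 3.3:** *Let $m\ge2$ and $r\in(0,1)$ be arbitrary.*

*(a) For every $d$, every total variation neighbourhood of an absolutely continuous distribution on $(0,\infty)$ contains a $d$-parameter family of distributions with densities in $\mathcal F$ and with the same $K_m$.*

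*(b) Let $d=N(m,r,1)-m+1$ be positive, as it is for all large $m$. For every $\varepsilon>0$ there is a $d$-parameter family of distributions with the same $K_m$ whose hazard functions lie between $1-\varepsilon$ and $1+\varepsilon$ on $(0,\infty)$.*

*(c) If $m=2$, then every $f\in\mathcal F_a$ which is regularly varying at infinity belongs to an $N(2,r,a)$-parameter family with the same $K_2$. In particular, no loglogistic distribution with sufficiently large shape parameter is determined by $K_2$.*

**Proof:** In case (a), approximate the given distribution by one having a continuous density $f_0$ with compact support in $(0,\infty)$. The corresponding function $D_0$ is entire and tends to 1 at infinity in every right half-plane. Choose $\gamma>0$ so that $D_0$ has no zeros on the line $\operatorname{Re}\lambda=-\gamma\rho$, and let $N'$ be the number of its zeros to the right of this line. By Theorem 2.2 choose $a$ with $N(m,r,a)\ge N'+d$.

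In case (b), take $f_0(t)=e^{-t}$ and $a=1$. While $i+1$ units survive, failures occur at rate $1+ir$, so

$$D_0(\lambda)=\sum_{j=0}^{m-1}\prod_{i=0}^{j-1}\frac{1+ir}{1+ir+\lambda}.$$

This function has at most $m-1$ zeros. Choose $\gamma<1$ close to 1 so that none of them lies on the line $\operatorname{Re}\lambda=-\gamma\rho$. Then $N'\le m-1$. By Theorem 2.1, $N(m,r,1)/m\to\infty$, so $d>0$ for large $m$.

In both cases set

$$f_\delta(t)=(1-\delta)f_0(t)+\delta\gamma^at^{a-1}e^{-\gamma t}/\Gamma(a),\qquad0<\delta<1.$$

This density belongs to $\mathcal F_a$ and satisfies (11). Since $S_j\le\sum X_i$ and $e^{\gamma\rho x}$ is integrable under both components, its function $D$ equals $D_0+O(\delta)$ uniformly in $\operatorname{Re}\lambda\ge-\gamma\rho$. By Rouché's theorem, for small $\delta$ it has no zeros on the line and $N'$ zeros to the right of it. Theorem 3.2(b) gives the families.

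In case (b) the hazard function of $f_\delta$ lies in $[\gamma,1]$. If $g/f_\delta$ is uniformly close to 1, then so are the ratios of the survival functions and of the hazard functions.

In case (c), $\gamma=0$ and $D(\lambda)=1+\mathbf Ee^{-\lambda X_1}$. It has no zeros with $\operatorname{Re}\lambda\ge0$, because there $|\mathbf Ee^{-\lambda X_1}|<1$ unless $\lambda=0$. Apply Theorems 3.2(a) and 2.2. $\square$

## 4. Examples

Both uniqueness and non-uniqueness occur for small systems and usual distributions.

*One stand-by unit, $a\le1$.* By (4), $U_2(w)+V_2(w)=1+\int_0^\infty e^{-wx}\kappa(x)dx$, where

$$\kappa(x)=ar^{-a}e^{-ax}\Big[(1-\rho e^{-x})^{a-1}+\rho^{-a}(1-e^{-x})^{a-1}\mathbf 1_{\{x<\beta\}}+\mathbf 1_{\{x\ge\beta\}}\Big].$$

At $x=\beta$ the bracket jumps down by $1/\rho-1$, so $\kappa$ is strictly decreasing. Hence $\int_0^\infty e^{-sx}\kappa(x)\sin\tau x\,dx>0$ for $s\ge0$ and $\tau>0$, and $\Phi_2$ has no zeros with $\operatorname{Re}w\ge0$. By Theorem 3.1(b), for every $r$ such densities are identifiable in $\mathcal F$. This includes the exponential density.

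*One stand-by unit, $a=4$.* Substitute $y=1-ru$ in $U_2$ and $y=ru$ in $V_2$. As $r\to0$,

$$P_2\Phi_2(z/r)\to1+4\int_0^\infty\big[(1+u)^3+u^3\big]e^{-zu}du=\frac{z^4+4z^3+12z^2+24z+48}{z^4}$$

locally uniformly in $\operatorname{Re}z>0$. The first column of the Routh table of the numerator is $1,4,6,-8,48$, so it has two zeros in this half-plane. By Hurwitz's theorem, $N(2,r,4)\ge2$ for all small $r$.

For such $r$ the Weibull distribution with shape 4 is not identifiable from a test of finite duration. The loglogistic distribution $F(t)=t^4/(1+t^4)$ is not identifiable even from complete samples.

*Three stand-by units, $a=1$.* As $r\to1$ we have $P_j\to j$, and by (4) and (5)

$$P_4\Phi_4(z/\rho)\to\Psi(z)=1+\int_0^1e^{-zy}(1+2y+3y^2)\,dy$$

locally uniformly in $\operatorname{Re}z>0$. Write $\tau^3\Psi(i\tau)=u(\tau)+iv(\tau)$. Then

$$u=\tau^3-2\tau+8\tau\cos\tau+6(\tau^2-1)\sin\tau,\qquad v=6-\tau^2+6(\tau^2-1)\cos\tau-8\tau\sin\tau.$$

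Elementary bounds for the sine and the cosine give Table 1.

Table 1. Signs of the real and imaginary parts of $\Psi(i\tau)$

| Interval | Inequality |
|---|---|
| $(0,\pi]$ | $v<0$, from the integral defining $\Psi$ |
| $[\pi,4\pi/3]$ | $v\le9+8\tau-4\tau^2<0$ |
| $[4\pi/3,3\pi/2]$ | $u\le\tau^2(\tau-5)+5-2\tau<0$ |
| $[3\pi/2,2\pi]$ | $v\ge6+8\tau-\tau^2>0$ |
| $[2\pi,3\pi]$ | $u\ge\tau^3-10\tau>0$ |
| $[3\pi,\infty)$ | $u\ge\tau^3-6\tau^2-10\tau>0$ |

As $\tau$ goes from 0 to $\infty$, the point $\Psi(i\tau)$ moves from 4 to 1 and turns once clockwise around the origin. By the argument principle $\Psi$ has two zeros with $\operatorname{Re}z>0$. Hence $N(4,r,1)\ge2$ for all $r$ close to 1. For such $r$ and every finite $t_1$, there is a two-parameter family of unit distributions, distinct on $(0,t_1]$, for which the system $S(1,3)$ has up to time $t_1$ exactly the same reliability as with exponential units.

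For complete samples, Theorem 3.3(b) gives indistinguishable families arbitrarily close to the exponential distribution. We have not proved that such a family can contain the exponential distribution itself.

## References

[1] V. Bagdonavičius, I. Masiulaitytė and M. Nikulin, *Statistical analysis of redundant systems with "warm" stand-by units*, arXiv:0712.3432.

[2] P.E. Greenwood and G. Hooghiemstra, *On the domain of attraction of an operator between supremum and sum*, Probab. Theory Related Fields 89 (1991), pp. 201–210.

[3] N.S. Witte and P.E. Greenwood, *On the density arising from the domain of attraction between sum and supremum: the α-Sun operator*, arXiv:2011.14455.

[4] M. Finkelstein, N.K. Hazra and J.H. Cha, *On optimal operational sequence of components in a warm standby system*, arXiv:1710.06618.

[5] P. Hall, Y. Jin and F.J. Samaniego, *Nonparametric estimation of component reliability based on lifetime data from systems of varying design*, Statist. Sinica 25 (2015), pp. 1313–1335.

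[6] Yu.V. Linnik, *Determining the probability distribution by a statistics distribution*, Teor. Veroyatnost. i Primenen. 1 (1956), pp. 466–478.

[7] D.V. Belomestny, *Reconstruction of the general distribution by the distribution of some statistics*, Theory Probab. Appl. 49 (2005), pp. 1–15.

[8] M.G. Krein, *Integral equations on a half-line with kernel depending upon the difference of the arguments*, Uspekhi Mat. Nauk 13, no. 5 (1958), pp. 3–120.

[9] G. Vainikko, *Cordial Volterra integral equations 1*, Numer. Funct. Anal. Optim. 30 (2009), pp. 1145–1172.

[10] C.N. Yang and T.D. Lee, *Statistical theory of equations of state and phase transitions. I*, Phys. Rev. 87 (1952), pp. 404–409.

[11] G. Gripenberg, S.-O. Londen and O. Staffans, *Volterra Integral and Functional Equations*, Cambridge University Press, 1990.
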